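# A Ricci Curvature Comparison Theorem for Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

When sensitivity and error are measured in the same norm on $\mathbb R^d$, the optimal $\varepsilon$-differentially private noise is a staircase, and its error $h(d,\varepsilon)$ does not depend on the norm. We show that this error also governs curved spaces, including those with no symmetry. On every complete $d$-dimensional Riemannian manifold with nonnegative Ricci curvature, and for every $\varepsilon>0$, a query of sensitivity one can be released with expected error at most $e^{10/\sqrt d}\,h(d,\varepsilon)$. Flat space is therefore the hardest such manifold, up to a factor that tends to one with $d$, uniformly in $\varepsilon$. For high privacy the mechanism is simple. Brownian motion stopped at a secret gamma-distributed time is purely private and has error below $(d+\frac12)/\varepsilon$, whereas the Riemannian Laplace mechanism can need nearly $2d/\varepsilon$. For metric differential privacy we also treat every negative lower bound on Ricci curvature. There the worst-case optimal error lies between the Laplace errors of the hyperbolic spaces of dimensions $d$ and $d+3$.

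## 1 INTRODUCTION

Many statistics take values in a curved space. Examples include directions, subspaces, shapes and covariance matrices. The usual way to release such a statistic under pure differential privacy is to sample from a density that decays exponentially with the distance to the true answer. Unless the space is highly symmetric, half of the privacy budget is then spent on the normalizing constant.

In flat space the optimal error is known. Hardt and Talwar [2010] introduced the $K$-norm mechanism, whose error is $d/\varepsilon$ in the sensitivity norm. Geng and Viswanath [2014] and Geng et al. [2015] found that staircase densities are optimal in one dimension and for the $\ell_1$ norm in two. Kulesza, Suresh and Wang [2025] proved this for all norms and dimensions, and Melbourne et al. [2026] treated more general costs. A notable corollary of Kulesza et al. is that the optimal error depends only on $d$ and $\varepsilon$. These results all use translations to move one noise distribution to every possible answer.

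Separately, Reimherr et al. [2021] defined the Laplace mechanism on Riemannian manifolds. It is an exponential mechanism [McSherry and Talwar, 2007], and it pays the familiar factor of two when its normalizer depends on the answer. Later work gives explicit Gaussian-type calibrations on homogeneous and Hadamard manifolds [Jiang et al., 2026]. Closest to our work, Chang et al. [2026] connect Ricci curvature to the Rényi privacy of heat diffusion through dimension-free Harnack inequalities. Diffusion for a fixed time is not purely private, even on the line.

In this paper we ask whether the staircase error depends on the linear structure, or whether a bound on dimension and curvature is enough to achieve it. We prove that nonnegative Ricci curvature is enough, up to a factor $1+O(d^{-1/2})$, at every privacy level. The main tool is the Li–Yau inequality, which compares heat kernels at different times. Hiding the time turns this comparison into pure privacy. At low privacy we also remove atypical outputs from the heat kernel and build a staircase on what remains.

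The comparison is asymptotically sharp, but we do not prove that the factor equals one in a fixed dimension. Our results concern accuracy, and we make no claims about running time.

## 2 PRELIMINARIES

Throughout, $M$ is a complete connected Riemannian manifold without boundary, with dimension $d$ and distance $\rho$. Densities are taken with respect to Riemannian volume. For $k\ge0$, let $\mathcal M(d,k)$ be the class of such manifolds with $\mathrm{Ric}\ge-(d-1)k^2$. Every closed manifold belongs to one of these classes.

We consider queries $q$ with values in $M$ such that $\rho(q(D),q(D'))\le1$ for neighboring datasets $D,D'$. Other sensitivities are handled by rescaling the metric. A *mechanism* is a Markov kernel $(P_x)_{x\in M}$ on $M$, and it releases a sample from $P_{q(D)}$.

**Definition 1.** A mechanism is *$\varepsilon$-private* if $P_x\le e^\varepsilon P_{x'}$ whenever $\rho(x,x')\le1$. It is *metric $\varepsilon$-private* if $P_x\le e^{\varepsilon\rho(x,x')}P_{x'}$ for all $x,x'$.

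The first condition makes the release $\varepsilon$-differentially private [Dwork et al., 2006] for every such query. The second, due to Chatzikokolakis et al. [2013], is stronger.

### 2.1 Optimal Error

**Definition 2.** The *error* of a mechanism is $\sup_x\mathbb E_{Y\sim P_x}\,\rho(x,Y)$. Its infimum over $\varepsilon$-private mechanisms is $\mathrm{err}(M,\varepsilon)$. Its infimum over metric $\varepsilon$-private mechanisms is $\mathrm{err}^\circ(M,\varepsilon)$.

Kulesza et al. [2025, Theorem 2 and Lemma 13] show that the least error of $\varepsilon$-private additive noise on $\mathbb R^d$ is the *staircase error*
$$h(d,\varepsilon)=\min_{0<\gamma\le1}\frac d{d+1}\cdot\frac{C_{d+1}(\gamma)}{C_d(\gamma)},\qquad C_n(\gamma)=\sum_{i\ge0}(i+\gamma)^ne^{-\varepsilon i}.$$

Our benchmark for metric privacy is the Laplace mechanism in the $d$-dimensional model space of constant curvature $-k^2$. Let $\mathrm{sn}_k(s)=\sinh(ks)/k$ and $\mathrm{sn}_0(s)=s$. The distance from its output to the truth has density proportional to $e^{-\varepsilon s}\mathrm{sn}_k(s)^{d-1}$. A beta integral shows that the mean is
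$$L_k(d,\varepsilon)=\sum_{j=0}^{d-1}\frac1{\varepsilon+(2j-d+1)k}$$
when $\varepsilon>(d-1)k$. Otherwise we set $L_k(d,\varepsilon)=\infty$. Note that $L_0(d,\varepsilon)=d/\varepsilon$.

### 2.2 Heat Kernels

Let $M\in\mathcal M(d,k)$, and let $H_t=e^{t\Delta}$ be its heat semigroup. The kernel $p_t(x,y)$ is smooth, positive and symmetric, and it has total mass one. We call the corresponding diffusion Brownian motion. We use four known results.

**Fact 1** (Li and Yau, 1986). *If $\mathrm{Ric}\ge0$, every positive solution of $\partial_tu=\Delta u$ on $M\times(0,\infty)$ satisfies*
$$\frac{|\nabla u|^2}u\le\partial_tu+\frac d{2t}u.\tag{1}$$
*Consequently, for $0<s<t$,*
$$s^{d/2}u(x,s)\le t^{d/2}u(x',t)\exp\!\Big(\frac{\rho(x,x')^2}{4(t-s)}\Big).\tag{2}$$

**Fact 2** (Li and Xu, 2011). *If $\mathrm{Ric}\ge-K$ with $K>0$, every such solution satisfies $|\nabla u|^2/u\le\alpha\,\partial_tu+\varphi\,u$, where*
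$$\alpha(t)=1+\frac{\sinh(Kt)\cosh(Kt)-Kt}{\sinh^2(Kt)},\qquad\varphi(t)=\frac{dK}{1-e^{-2Kt}}.$$

**Fact 3** (Bakry and Ledoux, 2006). *Let $\mathrm{Ric}\ge0$, and let $g$ be a positive constant plus a nonnegative smooth function of compact support. Then $1+\frac{2t}d\Delta\log H_tg>0$, and*
$$\frac{H_t(g\log g)}{H_tg}-\log H_tg\ \ge\ \frac{t\,\Delta H_tg}{H_tg}-\frac d2\log\Big(1+\frac{2t}d\Delta\log H_tg\Big).$$

**Fact 4** (Radial comparison; see Hsu, 2002, Section 3.5). *If $M\in\mathcal M(d,k)$ and $Y\sim p_t(x,\cdot)$, then $\rho(x,Y)$ is stochastically dominated by the same distance in the model space of curvature $-k^2$. For $k=0$ the latter is $\sqrt{2t}\,|N_d|$, where $N_d$ is a standard Gaussian vector in $\mathbb R^d$.*

## 3 THEORETICAL RESULTS

### 3.1 Comparison With Constant Curvature

Our main result holds in every dimension and at every privacy level. Define
$$r_0=\frac1{e^{\varepsilon/(d+1)}-1}.$$

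**Theorem 1** (Staircase comparison). *For all $d\ge1$, $\varepsilon>0$ and $M\in\mathcal M(d,0)$,*
$$\mathrm{err}(M,\varepsilon)\le e^{9/\sqrt d}\,r_0\le e^{10/\sqrt d}\,h(d,\varepsilon).$$
*Moreover $\mathrm{err}(\mathbb R^d,\varepsilon)=h(d,\varepsilon)$. Hence, uniformly in $\varepsilon$,*
$$\sup_{M\in\mathcal M(d,0)}\mathrm{err}(M,\varepsilon)=\big(1+O(d^{-1/2})\big)\,h(d,\varepsilon).$$

The theorem needs no upper bound on curvature and no lower bound on volume or injectivity radius. In particular, the error decays as $e^{-\varepsilon/(d+1)}$ uniformly over the class. If $\varepsilon=\lambda d$ for a fixed $\lambda>0$ and $d\to\infty$, the worst-case error converges to $1/(e^\lambda-1)$.

For high privacy we obtain a sharper bound, which is useful in small dimensions too.

**Theorem 2** (Gamma-stopped Brownian motion). *Let $M\in\mathcal M(d,0)$. Run Brownian motion from $x$ for an independent time $T$ with the gamma distribution of shape $d/2+1$ and rate $\varepsilon^2$, and release only its endpoint $Y$. This mechanism is metric $\varepsilon$-private, and*
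$$\mathbb E\,\rho(x,Y)<\frac{d+1/2}\varepsilon,\qquad\mathbb E\,\rho(x,Y)^2\le\frac{d(d+2)}{\varepsilon^2}.$$
*Furthermore, $\rho(x,Y)$ is stochastically dominated by $|Z|$, where $Z$ has density proportional to $e^{-\varepsilon|z|}$ on $\mathbb R^{d+1}$.*

The law of $T$ is the same for every manifold in the class. For any increasing loss, the mechanism does at least as well as the Euclidean $K$-norm mechanism in one more dimension. A different law for $T$ handles negative curvature.

**Theorem 3** (Negative curvature bounds). *For all $d\ge2$, $k\ge0$ and $\varepsilon>0$,*
$$L_k(d,\varepsilon)\le\sup_{M\in\mathcal M(d,k)}\mathrm{err}^\circ(M,\varepsilon)\le L_k(d+3,\varepsilon).$$

Thus metric privacy admits a uniform error bound on $\mathcal M(d,k)$ when $\varepsilon>(d+2)k$, and admits none when $\varepsilon\le(d-1)k$.

### 3.2 Comparison With the Laplace Mechanism

The difficulty in these theorems comes from the lack of symmetry. With enough symmetry, the sampler of Kulesza et al. carries over directly.

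**Lemma 1.** *If $M\in\mathcal M(d,0)$ and the volume of a ball in $M$ depends only on its radius, then $\mathrm{err}(M,\varepsilon)\le h(d,\varepsilon)$.*

In general, the Riemannian Laplace mechanism with rate $b$ has density $e^{-b\rho(x,y)}/Z(x)$, and the normalizer $Z(x)$ varies. The standard choice $b=\varepsilon/2$ guarantees error $2d/\varepsilon$ on $\mathcal M(d,0)$, by Bishop–Gromov volume comparison. Better calibration cannot remove this loss.

**Theorem 4.** *Fix $\varepsilon>0$ and $\eta\in(0,1)$. For all sufficiently large $d$, there is an $M\in\mathcal M(d,0)$ on which every $\varepsilon$-private Riemannian Laplace mechanism has error at least $(2-\eta)d/\varepsilon$.*

Section 6 proves the upper bound in Theorem 1 and all of Theorem 2. Appendix A contains the remaining proofs.

## 4 SAMPLING ALGORITHMS

The first mechanism needs no normalizing constant.

**Algorithm 1** Gamma-stopped Brownian motion.

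> **Input:** $x\in M$, $\varepsilon$.
>
> 1. Sample $T$ with density proportional to $t^{d/2}e^{-\varepsilon^2t}$.
> 2. Output $Y\sim p_T(x,\cdot)$ and discard $T$.

The second mechanism is for low privacy. Set
$$r=e^{6/\sqrt d}r_0,\qquad t=\frac{r^2}{2d},\qquad R=r\Big(1+\frac2{\sqrt d}\Big),\qquad\beta=\frac{\sqrt d}{r+1},$$
and let $\varepsilon'=(d+1)\log(1+1/r)+5\beta$. For integers $i\ge1$, set
$$\delta_i=\frac i{r+i},\qquad\tau_i=\frac{r(r+i)}{2d},\qquad t_i=\frac{(r+i)^2}{2d},\qquad a_i=2+\frac{i-1}4.$$
Note that $t<\tau_i<t_i$ and $\delta_i=1-t/\tau_i$.

**Definition 3** (Typical outputs). For $\tau>t$, let
$$G_\tau(x,y)=\frac1{1-t/\tau}\log\frac{\tau^{d/2}p_\tau(x,y)}{t^{d/2}p_t(x,y)}.$$
A point $y$ is *typical for $x$* if $\rho(x,y)\le R$ and $G_{\tau_i}(x,y)\ge d/2-a_i\sqrt d$ for every $i\ge1$. Let $Q_x(y)=p_t(x,y)$ if $y$ is typical for $x$, and let $Q_x(y)=0$ otherwise.

In $\mathbb R^d$ we have $G_\tau=|x-y|^2/4t$, so the typical points form a shell of radius about $r$. The definition removes the center of the Gaussian, which has little mass but is expensive to hide.

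**Algorithm 2** The heat staircase, used when $r\le\sqrt d$.

> **Input:** $x\in M$, $\varepsilon$.
>
> 1. Let $f_x(y)=\sup_{z\in M}e^{-\varepsilon'\lceil\rho(x,z)\rceil}Q_z(y)$.
> 2. Output $Y$ with density proportional to $f_x$.

Distance-discounted envelopes are a known way to enforce pure privacy [Borgs et al., 2018, Fitzsimons, 2026]. Chen et al. [2026] combine Gaussian smoothing with density flattening for a different problem. Normalizing an envelope usually doubles the privacy parameter. We avoid this by proving that the mass of $f_x$ lies in $[0.8,1.3]$ at every point of every manifold in $\mathcal M(d,0)$.

Both guarantees refer to exact sampling. A discretized diffusion would need its own privacy analysis.

## 5 NUMERICAL COMPARISON

The table evaluates the closed-form bounds for metric privacy on $\mathcal M(d,0)$. Each entry is $\varepsilon$ times the error. The middle row comes from equation (3) below.

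| | $d=2$ | $d=3$ | $d=5$ | $d=10$ |
|---|---|---|---|---|
| Worst-case lower bound (Theorem 3) | 2 | 3 | 5 | 10 |
| Guarantee for Algorithm 1, rounded up | 2.36 | 3.40 | 5.44 | 10.47 |
| Guarantee for Laplace with $b=\varepsilon/2$ | 4 | 6 | 10 | 20 |

The constants in Theorem 1 are not optimized, and its factor is close to one only for large $d$.

## 6 ANALYSIS OUTLINE

### 6.1 Privacy From a Hidden Time

We first show how an inequality of Li–Yau type determines a private stopping law.

**Lemma 2.** *Let $M\in\mathcal M(d,k)$. Suppose that every $u(x,t)=p_t(x,y)$ satisfies*
$$|\nabla u|^2/u\le\alpha(t)\,\partial_tu+\varphi(t)\,u,$$
*where $\alpha>0$ and $\varphi$ are continuous. Let $w$ be a probability density on $(0,\infty)$ such that $W=\alpha w$ is continuously differentiable and*
$$W'=(\varphi-\varepsilon^2)\,w,\qquad\lim_{t\to\infty}W(t)=0.$$
*Then the mechanism with density $\int_0^\infty w(t)p_t(x,y)\,dt$ is metric $\varepsilon$-private.*

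*Proof.* Fix $y$. Since $2\varepsilon|\nabla u|\le\varepsilon^2u+|\nabla u|^2/u$, we have
$$2\varepsilon w|\nabla u|\le\varepsilon^2wu+W\partial_tu+\varphi wu=2\varepsilon^2wu+\partial_t(Wu).$$
Let $F_n(x)=\int_{1/n}^nw(t)u(x,t)\,dt$. Integrate the inequality over $[1/n,n]$. The boundary term at $1/n$ is nonpositive, so
$$|\nabla F_n|\le\varepsilon F_n+\frac{W(n)}{2\varepsilon}\,p_n(\cdot,y).$$

Fix a minimizing geodesic from $x$ to $x'$. By Cauchy–Schwarz, and because $p_t(z,z)$ is nonincreasing in $t$, we have $p_n(z,y)^2\le p_1(z,z)\,p_1(y,y)$. This is bounded along the geodesic. There we therefore have $|\nabla F_n|\le\varepsilon(F_n+\eta_n)$ for positive constants $\eta_n\to0$. It follows that
$$F_n(x)+\eta_n\le e^{\varepsilon\rho(x,x')}\big(F_n(x')+\eta_n\big).$$
Let $n\to\infty$ and apply monotone convergence. □

*Proof of Theorem 2.* By (1), Lemma 2 applies with $\alpha=1$, $\varphi=d/2t$ and $w\propto t^{d/2}e^{-\varepsilon^2t}$. This proves privacy.

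By Fact 4, $\rho(x,Y)$ is stochastically dominated by $\sqrt{2T}\,|N_d|$. This variable has second moment $2d\,\mathbb ET=d(d+2)/\varepsilon^2$. Its mean is
$$\frac2\varepsilon\cdot\frac{\Gamma(\frac{d+3}2)}{\Gamma(\frac d2+1)}\cdot\frac{\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)}=\frac{d(d+1)}{2\varepsilon}\left(\frac{\Gamma(\frac{d+1}2)}{\Gamma(\frac d2+1)}\right)^2.\tag{3}$$
The inequality $\Gamma(s+1)^2>(s+\frac14)\,\Gamma(s+\frac12)^2$ for $s>0$ [Watson, 1959] bounds (3) by $\frac{d(d+1)}{(d+1/2)\varepsilon}$, which is less than $(d+\frac12)/\varepsilon$.

Finally, $\sqrt{2T}\,|N_d|$ is dominated by the norm of $\sqrt{2T}\,N_{d+1}$. By a classical integral, the density of this vector is proportional to
$$\int_0^\infty t^{-1/2}e^{-\varepsilon^2t-|z|^2/4t}\,dt=\frac{\sqrt\pi}\varepsilon\,e^{-\varepsilon|z|}.\qquad\square$$

### 6.2 A Harnack Inequality for Typical Outputs

For the rest of this section, $M\in\mathcal M(d,0)$.

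The flat staircase rests on one comparison. If $|x-z|\le i$, then the uniform density on $B(z,r)$ is at most $(1+i/r)^d$ times the uniform density on $B(x,r+i)$. Applying (2) directly to heat kernels loses an additional factor that is exponential in $d$. We recover this factor for typical outputs by first increasing the time while the starting point stays fixed.

The next lemma shows that $G_\tau$ obeys the Chernoff lower-tail bound of a gamma variable of shape $d/2$. Its proof varies an exponent together with the time, as in the dimensional hypercontractivity of Bakry, Bolley and Gentil [2012].

**Lemma 3.** *Let $\tau>t$, $x\in M$ and $Y\sim p_t(x,\cdot)$. For all $\lambda,a>0$,*
$$\mathbb E\,e^{-\lambda G_\tau(x,Y)}\le(1+\lambda)^{-d/2},\qquad\Pr\Big[G_\tau(x,Y)<\frac d2-a\sqrt d\Big]\le e^{-a^2}.$$

*Proof.* Evaluate all semigroups at $x$. For $g$ as in Fact 3 and a time $s$, write
$$\mathcal E=\frac{H_s(g\log g)}{H_sg}-\log H_sg,\qquad\ell=\frac{s\,\Delta H_sg}{H_sg}.$$
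Since $s\,\Delta\log H_sg\le\ell$, Fact 3 gives $\mathcal E\ge\ell-\frac d2\log(1+2\ell/d)$. Using $\log v\le cv-1-\log c$, we obtain for every $c>0$
$$\mathcal E+(c-1)\ell\ge-\frac d2\,(c-1-\log c).\tag{4}$$

Put $\theta=\lambda/(1-t/\tau)$ and $m=1+1/\theta$. For $1\le q\le m$, define
$$s(q)=\frac t{1-\lambda(q-1)},\qquad c(q)=(1+\lambda)\frac{s(q)}t.$$
Then $s(1)=t$, $s(m)=\tau$, and $qs'/s=qc'/c=c-1$.

Let $\phi$ be a function of the kind allowed in Fact 3. Each power $\phi^q$ is of the same kind. Consider
$$\Psi(q)=\frac1q\Big(\log H_{s(q)}(\phi^q)+\frac d2\log c(q)\Big).$$
Differentiating, and applying (4) with $g=\phi^q$, gives
$$q^2\Psi'(q)=\mathcal E+(c-1)\ell+\frac d2\,(c-1-\log c)\ge0.$$
Hence $\Psi(1)\le\Psi(m)$, that is,
$$H_t\phi\le(1+\lambda)^{-d/2}\Big((1+\lambda)\frac\tau t\Big)^{d/(2m)}\big(H_\tau\phi^m\big)^{1/m}.$$

These functions $\phi$ are dense among the nonnegative functions in $L^m(p_\tau(x,y)\,dy)$. The exponent conjugate to $m$ is $1+\theta$, and $(1+\theta)/m=\theta$. By duality,
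$$\int\Big(\frac{p_t(x,y)}{p_\tau(x,y)}\Big)^{\theta}p_t(x,y)\,dy\le\Big(\frac\tau t\Big)^{\theta d/2}(1+\lambda)^{-d/2}.$$
This is the first claim. Since $\log(1+\lambda)\ge\lambda-\lambda^2/2$, it implies $\mathbb E\,e^{-\lambda(G_\tau-d/2)}\le e^{d\lambda^2/4}$. Markov's inequality with $\lambda=2a/\sqrt d$ gives the second claim. □

**Lemma 4.** *Every $Q_z$ has mass at least $0.8$. If $i\ge1$ and $\rho(x,z)\le i$, then for every $y$,*
$$Q_z(y)\le\Lambda_i\,p_{t_i}(x,y),\qquad\text{where }\ \Lambda_i=\Big(1+\frac ir\Big)^de^{\delta_ia_i\sqrt d}.$$

*Proof.* Let $Y\sim p_t(z,\cdot)$. Fact 4 and Gaussian concentration give
$$\Pr[\rho(z,Y)>R]\le\Pr\big[|N_d|>\sqrt d+2\big]\le e^{-2}.$$
Since $a_i^2\ge4+(i-1)$, Lemma 3 shows that the other conditions of typicality fail with total probability at most $e^{-4}/(1-e^{-1})$. The two bounds sum to less than $0.2$.

Now let $y$ be typical for $z$. By definition,
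$$t^{d/2}p_t(z,y)\le\tau_i^{d/2}p_{\tau_i}(z,y)\,e^{-\delta_id/2+\delta_ia_i\sqrt d}.$$
We have $t_i-\tau_i=i(r+i)/(2d)$, so $i^2/(4(t_i-\tau_i))=\delta_id/2$. By (2),
$$\tau_i^{d/2}p_{\tau_i}(z,y)\le t_i^{d/2}p_{t_i}(x,y)\,e^{\delta_id/2}.$$
Combine the two inequalities. The terms $\pm\delta_id/2$ cancel, and $(t_i/t)^{d/2}=(1+i/r)^d$. □

Typicality for $z$ does not involve $x$. A single restriction of the heat kernel therefore works for all comparison points at once, and no union bound over $M$ is needed.

### 6.3 Accuracy of the Heat Staircase

The remaining excess in $\Lambda_i$ is absorbed by the concavity of $i\mapsto\log(1+i/r)$.

**Lemma 5.** *Suppose $r\le\sqrt d$. Then $\beta\ge1/2$ and $\varepsilon'+\beta\le\varepsilon$. Moreover, for all $i\ge1$,*
$$e^{-\varepsilon'i}\Big(1+\frac ir\Big)\Lambda_i\le e^{-3\beta i}.$$

*Proof.* First, $\beta\ge\sqrt d/(\sqrt d+1)\ge1/2$. Next, $\varepsilon=(d+1)\log(1+1/r_0)$, so
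$$\varepsilon-(d+1)\log\Big(1+\frac1r\Big)=(d+1)\int_{r_0}^r\frac{ds}{s(s+1)}\ge\frac{d+1}{r+1}\cdot\frac6{\sqrt d}\ge6\beta.$$
This proves $\varepsilon'+\beta\le\varepsilon$.

For the last claim, set $\delta_0=0$ and use $\delta_j\ge(j/i)\delta_i$ for $j\le i$. This gives
$$i\log\Big(1+\frac1r\Big)-\log\Big(1+\frac ir\Big)=-\sum_{j=0}^{i-1}\log(1-\delta_1\delta_j)\ge\frac{i-1}2\,\delta_1\delta_i.$$
Since $d\delta_1=\beta\sqrt d\ge\sqrt d/2$, the right side multiplied by $d+1$ is at least $\frac{i-1}4\delta_i\sqrt d$. Also $2\delta_i\sqrt d\le2\beta i$. Therefore
$$(d+1)\log\Big(1+\frac ir\Big)+\delta_ia_i\sqrt d\le i\Big[(d+1)\log\Big(1+\frac1r\Big)+2\beta\Big]=i(\varepsilon'-3\beta).\qquad\square$$

*Proof that $\mathrm{err}(M,\varepsilon)\le e^{9/\sqrt d}r_0$.* If $r>\sqrt d$, use Algorithm 1. By Theorem 2, its error is at most
$$\frac{d+1}\varepsilon=\frac1{\log(1+1/r_0)}\le\frac1{\log(1+1/r)}\le r+\frac12\le r\Big(1+\frac1{2\sqrt d}\Big)\le e^{9/\sqrt d}r_0.$$

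If $r\le\sqrt d$, use Algorithm 2. The expression inside its supremum is upper semicontinuous in $(x,y,z)$, and it vanishes unless $\rho(y,z)\le R$. Closed balls are compact, so $f_x(y)$ is finite and jointly upper semicontinuous, hence measurable.

*Normalization.* Group the points $z$ by the value $i=\lceil\rho(x,z)\rceil$. Lemma 4 gives
$$Q_x(y)\le f_x(y)\le Q_x(y)+\sum_{i\ge1}e^{-\varepsilon'i}\Lambda_i\,p_{t_i}(x,y)\,\mathbf 1[\rho(x,y)\le R+i].\tag{5}$$
By Lemmas 4 and 5, the mass $Z_x=\int f_x$ satisfies
$$0.8\le Z_x\le1+\sum_{i\ge1}e^{-3i/2}<1.3.$$

*Privacy.* If $\rho(x,x')\le1$, then $\lceil\rho(x',z)\rceil\le\lceil\rho(x,z)\rceil+1$ for every $z$. Thus $f_x\le e^{\varepsilon'}f_{x'}$. Also $Z_{x'}/Z_x\le1.625<e^{1/2}\le e^\beta$. The normalized densities differ by a factor of at most $e^{\varepsilon'+\beta}\le e^\varepsilon$.

*Error.* We have $i=r\delta_i(1+i/r)$ and $\delta_i\le i\beta/\sqrt d$. By (5) and Lemma 5,
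$$\int(\rho(x,y)-R)_+\,f_x(y)\,dy\le\sum_{i\ge1}i\,e^{-\varepsilon'i}\Lambda_i\le\frac r{\sqrt d}\sum_{i\ge1}i\beta e^{-3\beta i}=\frac r{\sqrt d}\cdot\frac{\beta e^{-3\beta}}{(1-e^{-3\beta})^2}.$$
The last fraction is decreasing for $\beta\ge1/2$, and it is less than $0.2$ at $\beta=1/2$. Dividing by $Z_x\ge0.8$ shows that the error is at most
$$R+\frac r{4\sqrt d}\le e^{3/\sqrt d}\,r=e^{9/\sqrt d}\,r_0.\qquad\square$$

The two remaining assertions of Theorem 1 concern only flat space. They are proved in Appendix A.1.

## 7 FUTURE DIRECTIONS

We conjecture that $\mathrm{err}(M,\varepsilon)\le h(d,\varepsilon)$ holds exactly on $\mathcal M(d,0)$. Lemma 1 proves this when ball volumes do not depend on the center, and Theorem 1 proves it asymptotically in general.

Three other questions remain. Does Theorem 3 have a staircase form for ordinary $\varepsilon$-privacy? Does a positive Ricci bound give a sharp comparison with the sphere? Does Theorem 1 extend to Finsler manifolds, where the sensitivity norm is arbitrary and varies from point to point? The last setting contains both ours and that of Kulesza et al. Its heat flow is nonlinear, so our arguments do not apply directly.

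## A ANALYSIS

### A.1 Completing the Proof of Theorem 1

**Lemma 6.** $h(d,\varepsilon)\ge\frac d{d+1}\,r_0$.

*Proof.* Fix $\gamma$. Let $S$ take the value $i+\gamma$ with probability $(i+\gamma)^{d+1}e^{-\varepsilon i}/C_{d+1}(\gamma)$. Shifting the index of summation gives
$$\mathbb E\Big(1+\frac1S\Big)^{d+1}=\frac{e^\varepsilon\big(C_{d+1}(\gamma)-\gamma^{d+1}\big)}{C_{d+1}(\gamma)}\le e^\varepsilon.$$
By Jensen's inequality, $C_d(\gamma)/C_{d+1}(\gamma)=\mathbb E[1/S]\le e^{\varepsilon/(d+1)}-1$. □

Since $1+1/d\le e^{1/\sqrt d}$, this proves the second inequality in Theorem 1.

**Lemma 7.** $\mathrm{err}(\mathbb R^d,\varepsilon)=h(d,\varepsilon)$.

*Proof.* The staircase mechanism gives the upper bound. For the lower bound we use the standard averaging argument of Hunt and Stein.

Let $P$ be $\varepsilon$-private with finite error $E$. Draw $X$ uniformly from $[-n,n]^d$, draw $Y\sim P_X$, and let $\nu_n$ be the law of $Y-X$. Its mean norm is at most $E$. Hence a subsequence converges weakly to a probability measure $\nu$ whose mean norm is at most $E$.

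Let $|v|\le1$, and let $g:\mathbb R^d\to[0,1]$ be continuous. Apply $P_x\le e^\varepsilon P_{x-v}$ and translate the cube by $v$. This gives
$$\int g(z)\,\nu_n(dz)\le e^\varepsilon\int g(z-v)\,\nu_n(dz)+O(1/n).$$
In the limit, $\nu$ is an $\varepsilon$-private additive noise distribution. The theorem of Kulesza et al. stated in Section 2.1 then gives $E\ge h(d,\varepsilon)$. □

### A.2 Proof of Theorem 3

*Upper bound.* Theorem 2 covers $k=0$. If $k>0$, we may assume $\varepsilon>(d+2)k$, since otherwise the bound is infinite. Put $K=dk^2$. Then $\mathrm{Ric}\ge-K$ and $\varepsilon^2>(d+4)K$.

Take $\alpha$ and $\varphi$ from Fact 2. The inequalities $\sinh2s\ge2s$ and $1-e^{-2s}\le2s$ show that $1\le\alpha\le2$. Define
$$W(t)=c\,\exp\int_1^t\frac{\varphi(s)-\varepsilon^2}{\alpha(s)}\,ds,\qquad w=W/\alpha.$$
The integrand is positive near zero, so $W$ is bounded there. As $t\to\infty$, the integrand tends to $-(\varepsilon^2-dK)/2<-2K$, so $e^{2Kt}W(t)$ decays exponentially. Choose $c$ so that $w$ is a probability density. By Lemma 2, Brownian motion stopped at $T\sim w$ is metric $\varepsilon$-private.

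Let $\psi(t)=e^{2Kt}-1$. Then $\psi\varphi=dKe^{2Kt}$, and $\psi W$ vanishes at both $0$ and $\infty$. Integrating $(\psi W)'$ gives
$$\varepsilon^2\,\mathbb E\psi(T)=\mathbb E\big[\psi(T)\varphi(T)+\psi'(T)\alpha(T)\big]\le(d+4)K\,\mathbb Ee^{2KT}.$$
Hence $\mathbb Ee^{2KT}\le\big(1-d(d+4)k^2/\varepsilon^2\big)^{-1}$.

In the model space, $\Delta\cosh(k\rho)=K\cosh(k\rho)$. So $\cosh(k\rho)$ has mean $e^{Kt}$ at time $t$. By Fact 4 and Jensen's inequality,
$$\cosh^2\big(k\,\mathbb E\rho(x,Y)\big)\le\big(\mathbb Ee^{KT}\big)^2\le\mathbb Ee^{2KT}.$$
It follows that $\tanh(k\,\mathbb E\rho(x,Y))\le k\sqrt{d(d+4)}/\varepsilon\le(d+2)k/\varepsilon$. Therefore
$$\mathbb E\rho(x,Y)\le\frac1{2k}\int_{-(d+2)k}^{(d+2)k}\frac{ds}{\varepsilon+s}\le L_k(d+3,\varepsilon).$$
The last step bounds the integral of a decreasing function by its left Riemann sum with spacing $2k$.

*Lower bound.* For every $A>0$ there is a closed $d$-manifold $M$ of constant curvature $-k^2$ whose injectivity radius exceeds $A$. For $k=0$, take a large flat torus. For $k>0$, take a suitable finite cover of a closed hyperbolic manifold. Such manifolds exist by Borel [1963], and the covers exist because their fundamental groups are residually finite.

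Let $P$ be metric $\varepsilon$-private on $M$. Fix $x_0$ and set $\nu=P_{x_0}$. We may choose densities $f(x,y)=(dP_x/d\nu)(y)$ such that $\log f(\cdot,y)$ is $\varepsilon$-Lipschitz for every $y$. To do so, choose them on a countable dense set of inputs, discard one null set of outputs, and extend by continuity.

Draw $X$ uniformly from $M$ and $Y\sim P_X$. In polar coordinates around $y$, the density of $\rho(X,Y)$ at $s\le A$ is
$$\frac{\mathrm{sn}_k(s)^{d-1}}{\mathrm{vol}(M)}\int_M\int_{S^{d-1}}f(\exp_y(s\omega),y)\,d\omega\,\nu(dy).$$
Privacy makes $e^{\varepsilon s}f(\exp_y(s\omega),y)$ nondecreasing in $s$. So this density equals $\mu(s)=e^{-\varepsilon s}\mathrm{sn}_k(s)^{d-1}$ times a nondecreasing function. By Chebyshev's association inequality, the mean of $\rho(X,Y)$ conditioned on $\rho(X,Y)\le A$ is at least
$$\frac{\int_0^As\,\mu(s)\,ds}{\int_0^A\mu(s)\,ds}.$$
This ratio is at most $A$, so it also bounds the unconditional mean, and hence the error of $P$. As $A\to\infty$ it tends to $L_k(d,\varepsilon)$. This includes the case $\varepsilon\le(d-1)k$, where $\mu$ has infinite mass and the ratio diverges. □

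### A.3 Proof of Lemma 1

Let $V(s)$ be the volume of a ball of radius $s$, and let $\gamma$ attain the minimum that defines $h(d,\varepsilon)$. Choose $i$ with probability $w_i\propto(i+\gamma)^de^{-\varepsilon i}$, and output a uniform point of $B(x,i+\gamma)$.

By the Bishop–Gromov theorem, $V(s)/s^d$ is nonincreasing. Hence
$$\frac{w_i}{V(i+\gamma)}\le e^\varepsilon\frac{w_{i+1}}{V(i+1+\gamma)}.$$
If $\rho(x,x')\le1$, then $B(x,i+\gamma)\subseteq B(x',i+1+\gamma)$. Summing over $i$ proves privacy.

A uniform point in a ball of radius $a$ has mean distance $\int_0^a(1-V(s)/V(a))\,ds\le\frac d{d+1}a$ from the center. Averaging over $i$ bounds the error by $h(d,\varepsilon)$. □

### A.4 Proof of Theorem 4

Let $\sigma(s)=a\,\mathrm{arsinh}(s/a)$, where $a>0$ is small enough that $\pi\sigma(1)\le\eta/2$. Give $\mathbb R^d$ the metric $ds^2+\sigma(s)^2g_{S^{d-1}}$, with pole $o$. This metric is smooth and complete. Its radial and tangential sectional curvatures are $-\sigma''/\sigma$ and $(1-\sigma'^2)/\sigma^2$. Both are nonnegative, so $M\in\mathcal M(d,0)$.

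Suppose the Laplace mechanism with rate $b$ is $\varepsilon$-private, and fix $x$ with $\rho(o,x)=1$. Comparing the two continuous densities at $y=o$ and at $y=x$ gives
$$e^b\,\frac{Z(x)}{Z(o)}\le e^\varepsilon,\qquad e^b\,\frac{Z(o)}{Z(x)}\le e^\varepsilon.\tag{6}$$
Multiplying these inequalities shows that $b\le\varepsilon$.

On input $o$, the radius of the output has density proportional to $e^{-bs}\sigma(s)^{d-1}$. Comparing the intervals $[0,1]$ and $[2,3]$ shows that this radius is below one with probability at most
$$\xi_d=e^{3\varepsilon}\big(\sigma(1)/\sigma(2)\big)^{d-1},$$
which tends to zero as $d\to\infty$.

A point at radius $s\ge1$ is within distance $s-1+\pi\sigma(1)$ of $x$. Thus $Z(x)\ge e^{b(1-\eta/2)}(1-\xi_d)Z(o)$. The first inequality in (6) now gives
$$(2-\eta/2)\,b\le\varepsilon-\log(1-\xi_d).$$
So $b\le\varepsilon/(2-\eta)$ for all sufficiently large $d$.

Finally, as $s\to\infty$ we have $\sigma(s)\to\infty$, while all derivatives of $\sigma$ tend to zero. As the input moves to infinity, the volume density in polar coordinates around it therefore converges to the Euclidean one. By Bishop's inequality it is also bounded by the Euclidean one. Dominated convergence shows that the expected error tends to $d/b$, which is at least $(2-\eta)d/\varepsilon$. □
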